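# Limits of Identifying Causal Directions by Stability in Linear Multi-Trait MR with Some Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2024) identify the linear bi-directional Mendelian randomization (MR) model from two valid instruments per direction, generic pleiotropy, and a variance inequality that fixes the directions. For two traits, the inequality can be replaced by the weaker requirement that the feedback system is stable. We determine how far this replacement extends to $d$ traits in the worst case. With two valid instruments per trait and generic pleiotropy, at most $d!$ linear models fit the observed distribution. We construct a distribution fitted by $(d!)^{1-o(1)}$ models, each of which reaches equilibrium in finitely many steps. The ambiguity persists on an open set of parameters. In contrast, if the system must stay stable under every intervention, the worst-case number of models is $2^{\Theta(d)}$. These models can be listed from the population regression coefficients in $2^{O(d)}$ arithmetic operations. The upper bound rests on a combinatorial theorem, which also shows that a set of permutations whose pairwise quotients have odd order is at most exponentially large.

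## 1 Introduction

Mendelian randomization (MR) uses genetic variants as instrumental variables (IVs) to learn causal effects under unmeasured confounding. When the traits influence one another, two questions arise. The first is which variants are valid IVs, acting directly on only one trait. The second is which trait each of them acts on. Feedback makes the second question difficult, because a valid IV for one trait can be associated with all the others.

Xie et al. (2024) address both questions for two traits. They find the valid IV sets using generic parameters and two valid IVs per direction. They then orient these sets with their Assumption 3:

$$\beta_{X\to Y}^2\operatorname{Var}(X)<\operatorname{Var}(Y),\qquad \beta_{Y\to X}^2\operatorname{Var}(Y)\le\operatorname{Var}(X).\tag{1}$$

The first step extends readily to any number of traits. This paper asks how far the second step can be improved.

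Three strategies for orientation are relevant here. The first bounds the *size of the effects*, through correlations or variances (Xue and Pan, 2020; Xie et al., 2024), or by requiring every cycle product to be below one in absolute value (Rothenhäusler et al., 2015). The second uses *prior knowledge*, such as the signs of the effects (Li, Duan and Li, 2024). The third assumes *stability*, meaning that the feedback process converges (Lacerda et al., 2008). This is attractive because the model is meant to describe an equilibrium. For two traits, stability says that $|\beta_{X\to Y}\beta_{Y\to X}|<1$. It follows from (1) and already determines the directions.

Recently, Mo and Zhao (2026) used this fact to orient bi-directional MR. For larger systems, Lacerda et al. (2008) proved that the stable model is unique when the cycles are disjoint, and observed that it need not be unique otherwise. Disjoint copies of such an example give exponentially many stable models. We know of no earlier superexponential example. We also know of no earlier exponential upper bound when stability is required under all interventions, a condition considered by Hyttinen et al. (2012) and Mooij et al. (2013).

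For linear models on $d$ traits, with two valid IVs per trait and generic pleiotropy, our contributions are as follows.

1. For $d\ge10$, we construct at least $(d-2\lceil\sqrt d\rceil)!$ stable models with the same observed distribution, out of at most $d!$ candidates (Theorem 1).
2. We prove that stability under all interventions leaves at most $2^{O(d)}$ models, and that exponentially many can remain (Theorem 2).
3. We list the remaining models from population quantities in $2^{O(d)}$ operations, which is optimal up to the constant in the exponent (Theorem 3).

## 2 Model Definition and Equivalent Models

### 2.1 Multi-Trait MR Causal Models

Let $X\in\mathbb R^d$ be the traits and $G\in\mathbb R^g$ the variants, all centered and square integrable. Write $[d]=\{1,\dots,d\}$. The model is

$$X=BX+\Gamma G+\varepsilon.\tag{2}$$

Here $B_{ik}$ is the direct effect of $X_k$ on $X_i$, the diagonal of $B$ is zero, and $W=I-B$ is invertible. The matrix $\operatorname{Cov}(G)$ is invertible, and $\varepsilon$ is uncorrelated with $G$. The coordinates of $\varepsilon$ may be arbitrarily dependent, which represents confounding. Linear effects of variants through confounders are included in $\Gamma$. The case $d=2$ is the model of Xie et al.

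Variant $j$ is a *valid IV for trait $i$* if column $j$ of $\Gamma$ is a nonzero multiple of the unit vector $e_i$. We are not told which variants are valid.

**Assumption 1 (Valid IV Sets).** Every trait has at least two valid IVs.

**Assumption 2 (Generic Pleiotropy).** No column of $\Gamma$ is zero. Two columns are proportional only if both are valid IVs for the same trait.

For a fixed zero pattern of $\Gamma$ with no zero column, Assumption 2 holds for almost all parameter values. Both assumptions are in force throughout. They place no restriction on $B$.

***Goal.*** We want the largest possible number of matrices $B$ that fit one distribution of $(X,G)$ and satisfy a given stability assumption.

### 2.2 Equivalent Models

**Definition 1 (Labeling).** A *labeling* is a permutation $\sigma$ of $[d]$ with $W_{\sigma(i),i}\ne0$ for all $i$. Solving equation $\sigma(i)$ for trait $i$ gives the effect matrix $B_\sigma$ defined by

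$$(I-B_\sigma)_{ik}=W_{\sigma(i),k}\,/\,W_{\sigma(i),i}.\tag{3}$$

**Proposition 1 (Equivalent Models).** Under Assumptions 1–2, the effect matrices that fit the distribution of $(X,G)$ are exactly the matrices $B_\sigma$. Different labelings give different matrices.

This is the row-permutation ambiguity that Lacerda et al. (2008) found for cyclic models with independent non-Gaussian errors. Our counts therefore apply to those models too. Proofs are in Appendix A.

**Remark 1.** The $d$-trait version of (1) is $B_{ik}^2\operatorname{Var}(X_k)<\operatorname{Var}(X_i)$ for all $i\ne k$. At most one labeling satisfies it, since equation $j$ must be assigned to the unique trait $i$ that maximizes $W_{ji}^2\operatorname{Var}(X_i)$.

## 3 Identifiability under Stability

### 3.1 A Motivating Example

For two traits, a second labeling replaces the loop gain $B_{12}B_{21}$ by its reciprocal. So at most one labeling has a gain below one in absolute value. For three traits, consider

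$$W=\begin{pmatrix}1&1&a\\ b&1&1\\ 1&c&1\end{pmatrix},\qquad W'=\begin{pmatrix}1&c&1\\ 1&1&a\\ b&1&1\end{pmatrix},\qquad (a,b,c)=\left(\tfrac14,\tfrac14,-\tfrac12\right).$$

These matrices have the same rows and unit diagonals. Hence $B=I-W$ and $B'=I-W'$ fit the same distribution, although their strongest loops run in opposite directions.

**Observation 1.** Both $B$ and $B'$ have characteristic polynomial $z^3-(a+b+c)z+1+abc=z^3+31/32$. Both feedback systems therefore converge.

**Observation 2.** If one trait is held fixed, the other two have loop gain $a$, $b$ or $c$. Both systems therefore also converge under every intervention.

So neither kind of stability gives uniqueness. The main results show that the two kinds leave very different amounts of ambiguity when $d$ is large.

### 3.2 Main Identification Results

**Definition 2 (Stability).**

- $B$ is *stable* if its spectral radius is below one. Equivalently, the iteration $x\mapsto Bx+u$ converges for every $u$ and every starting point.
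- $B$ is *ODE-stable* if, for some positive diagonal matrix $\Lambda$ of rates, all eigenvalues of $\Lambda(I-B)$ have positive real part. Then $\dot x=\Lambda(Bx+u-x)$ converges.
- Either property holds *under an intervention on* $J\subsetneq[d]$ if it holds for the submatrix $B_{S,S}$ with $S=[d]\setminus J$. The case $J=\emptyset$ is always included.

A stable matrix is ODE-stable, with $\Lambda=I$. Thus lower bounds are strongest when stated for stability, and upper bounds are strongest when stated for ODE-stability.

**Theorem 1 (Stability Alone).** Let $d\ge10$ and $p=\lceil\sqrt d\rceil$. There are an integer effect matrix $B$ and a set of at least

$$(d-2p)!\ \ge\ d!\,/\,d^{2p}$$

labelings with the following properties.

1. Each of these labelings satisfies $B_\sigma^d=0$, so it is stable.
2. There is a set of at least $d-2p$ traits such that, for any two of them, these models include one with a direct effect in one direction only, one with a direct effect in the reverse direction only, and one with both.
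3. For every $r>0$, the same labelings have spectral radius below $r$ for all effect matrices in some open neighborhood of $B$.

The theorem allows any $\Gamma$ satisfying Assumptions 1–2 and any error distribution. The ambiguity therefore remains when every variant is valid and there is no confounding. By part 3, it cannot be removed by discarding a null set of parameters. Selecting one of these models takes $(1-o(1))\log_2 d!$ bits of outside information, asymptotically as many as with no orientation assumption.

**Remark 2.** Some coefficients in this construction are exponentially large in $d$. For large $d$, a variant has all $|B_{ik}|\le4d^2+1$ and at least $d!\,e^{-O(d)}$ nilpotent labelings.

Stability under interventions makes every principal minor of $I-B_\sigma$ positive. We use this to constrain the parity of every restriction of $\sigma$.

A *matching* is a set $M\subseteq[n]\times[n]$ with distinct first coordinates and distinct second coordinates. These form its *row set* $r(M)$ and *column set* $c(M)$. Its sign is

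$$\operatorname{sgn}(M)=(-1)^{\#\{((i,j),(i',j'))\in M^2:\ i<i',\ j>j'\}}.$$

**Definition 3 (Parity Consistency).** A nonempty family of matchings is *parity-consistent* if it is closed under taking subsets, and any two members with the same row set and the same column set have the same sign.

**Proposition 2 (Size of Parity-Consistent Families).** A parity-consistent family in $[n]\times[n]$ has at most $e^{43n}$ members.

The proof uses the hard-core container method of Campos and Samotij (2024). The new ingredient is a bound on the mean size of a random member of the family. Its exterior-algebra step is in the spirit of the signed hypercube of Huang (2019).

**Theorem 2 (Stability under Interventions).**

1. For every $B$ and $1\le k\le d$, at most $(e^{44}\lceil d/k\rceil)^d$ labelings are ODE-stable under all interventions on at most $k$ traits. In particular, at most $e^{44d}$ are ODE-stable under all interventions.
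2. For every $d\ge2$, some $B$ has at least $2^{\lfloor d/3\rfloor}$ labelings that are stable under all interventions. Some $B$ has exactly $\frac1{d+1}\binom{2d}d$ labelings that are ODE-stable under all interventions.

By part 1, stability under interventions on up to a fixed fraction of the traits already gives an exponential bound. The table summarizes the results, which hold for both notions of stability.

| Orientation assumption | Worst-case number of fitting models |
|---|---|
| None | at most $d!$ |
| Stability | $d!\,e^{-O(\sqrt d\log d)}$ |
| Stability under all interventions | $2^{\Theta(d)}$ |
| Variance inequalities (Remark 1) | $1$ |

## 4 Listing Algorithm

The input is the population regression matrix $\Pi=\operatorname{Cov}(X,G)\operatorname{Cov}(G)^{-1}$.

### 4.1 Step I: Finding Valid IV Sets

Group the columns of $\Pi$ by proportionality. Take one column from each group with at least two members, and invert the resulting $d\times d$ matrix. This gives $W$ up to the order and scale of its rows, which does not affect the set of matrices (3).

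### 4.2 Step II: Listing Causal Directions and Effects

1. Let $\mathcal L_0$ contain only the empty map.
2. For $\ell=1,\dots,d$, extend each $\sigma\in\mathcal L_{\ell-1}$ by every unused value $\sigma(\ell)$ with $W_{\sigma(\ell),\ell}\ne0$. Keep the extension in $\mathcal L_\ell$ if all principal minors of $(W_{\sigma(i),k}/W_{\sigma(i),i})_{i,k\le\ell}$ are positive.
3. Return $\{B_\sigma:\sigma\in\mathcal L_d\}$.

### 4.3 Correctness of Algorithm

**Theorem 3 (Correctness).** Under Assumptions 1–2, given $\Pi$ exactly, the algorithm returns precisely the fitting effect matrices that are ODE-stable under all interventions. It uses $2^{O(d)}$ arithmetic operations and comparisons. The matrices that are stable under all interventions can be extracted within the same bound.

By Theorem 2, both lists can have length $2^{\Omega(d)}$. Lacerda et al. (2008) asked whether the stable models can be found without examining every candidate. If the task is to list them, Theorem 1 forces $(d!)^{1-o(1)}$ steps in the worst case. Theorem 3 reduces this to single-exponential time for stability under all interventions.

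## 5 Discussion

Suppose that $\tau^{-1}\sigma$ has odd order for all $\sigma,\tau$ in a set of permutations of $[n]$. If $\sigma(S)=\tau(S)$, then $\tau^{-1}\sigma$ restricts to an odd-order permutation of $S$, which is even. The submatchings of these permutations thus form a parity-consistent family, and **the set has at most $e^{43n}$ elements**. For groups, an exponential bound follows from Dixon (1967). If only 2-cycles are forbidden in the quotients, the maximum is $n^{(1/2+o(1))n}$ (Cibulka, 2013). Lindzey (2026) treats the opposite condition, in which quotients must contain an even cycle.

Our results are worst-case statements at the population level. They do not give the number of stable labelings of a typical matrix, and the neighborhood in Theorem 1 may be very small. The constant $e^{44}$ is not optimized. For ODE-stability under all interventions, the best exponential base lies between $4$ and $e^{44}$. We also do not claim that the dependence on $k$ in Theorem 2 is sharp when $k=o(d)$.

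## 6 Conclusion

For two traits, stability can replace the variance assumption of Xie et al. For $d$ traits it can leave $(d!)^{1-o(1)}$ linear models, even after all valid IV sets have been found. Stability under all interventions reduces the worst case to $2^{\Theta(d)}$. A guarantee of uniqueness for three or more traits needs a further assumption.

## References

- Campos, M. and Samotij, W. (2024). Towards an optimal hypergraph container lemma. arXiv:2408.06617.
- Cibulka, J. (2013). Maximum size of reverse-free sets of permutations. *SIAM J. Discrete Math.* 27.
- Dixon, J. D. (1967). The maximum order of the group of a tournament. *Canad. Math. Bull.* 10.
- Fisher, M. E. and Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54.
- Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math.* 190.
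- Hyttinen, A., Eberhardt, F. and Hoyer, P. O. (2012). Learning linear cyclic causal models with latent variables. *JMLR* 13.
- Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*. arXiv:1206.3273.
- Li, W., Duan, R. and Li, S. (2024). Discovery and inference of possibly bi-directional causal relationships with invalid instrumental variables. arXiv:2407.11646.
- Lindzey, N. (2026). An eventown result for permutations. arXiv:2601.12613.
- Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.
- Mooij, J. M., Janzing, D. and Schölkopf, B. (2013). From ordinary differential equations to structural causal models: the deterministic case. *UAI*.
- Rothenhäusler, D., Heinze, C., Peters, J. and Meinshausen, N. (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. arXiv:1506.02494.
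- Xie, F., Yao, Z., Xie, L., Zeng, Y. and Geng, Z. (2024). Identification and estimation of the bi-directional MR with some invalid instruments. arXiv:2407.07933.
- Xue, H. and Pan, W. (2020). Inferring causal direction between two traits in the presence of horizontal pleiotropy with GWAS summary data. *PLoS Genetics* 16.

## Appendix A: Proofs

Logarithms are natural unless a base is shown, and $x_+=\max(x,0)$.

### A.1 Proof of Proposition 1

The distribution determines $\Pi=W^{-1}\Gamma$. By Assumptions 1–2, the lines through the origin that contain at least two columns of $\Pi$ are exactly the $d$ lines spanned by the columns of $W^{-1}$. Any other fitting model has the same lines. Its matrix $W'$ is therefore obtained from $W$ by permuting and rescaling rows, and the unit diagonal of $W'$ forces the form (3).

Conversely, apply such a permutation and rescaling to the equations $WX=\Gamma G+\varepsilon$. This leaves $(X,G)$ unchanged and preserves all the assumptions. No two rows of $W$ are proportional, so different labelings give different matrices. ∎

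### A.2 Proof of Theorem 1

Let $\mathbf 1$ be the all-ones vector. We take

$$B=I-\mathbf 1\mathbf 1^\top+R,\qquad W=\mathbf 1\mathbf 1^\top-R,$$

where $R$ is strictly upper triangular. Then $B$ has zero diagonal. As in pole placement, a few rows and columns of $R$ will set the whole spectrum.

**Step 1: A criterion for nilpotency.** Since $R^d=0$, the matrix determinant lemma gives, for $s\neq0$,

$$\det(sI-W)=s^d\left(1-\mathbf 1^\top(sI+R)^{-1}\mathbf 1\right)=s^d+\sum_{k=0}^{d-1}(-1)^{k+1}(\mathbf 1^\top R^k\mathbf 1)\,s^{d-1-k}.$$

This equals $(s-1)^d$ provided that

$$\mathbf 1^\top R^k\mathbf 1=\binom d{k+1}\qquad(1\le k\le d-1),\tag{4}$$

since the case $k=0$ is automatic. So (4) implies that $W$ is invertible and $B^d=0$.

**Step 2: A sparse solution of (4).** Let $N_{i,i+1}=1$ for $i<d$, with all other entries of $N$ zero. Put

$$L=\big(\{1,1+p,1+2p,\dots\}\cap[d-p]\big)\cup\{d-p\},\qquad H=\{d+1-\ell:\ell\in L\}.$$

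Then $p+1\in H\subseteq\{p+1,\dots,d\}$ and $|H|=\lceil(d-1)/p\rceil\le p$. Let $R=N+K$, where $K$ is supported on $[p]\times H$.

Every element of $H$ exceeds $p$, so $KN^jK=0$ for all $j\ge0$. Hence

$$(I-tR)^{-1}=(I-tN)^{-1}+t(I-tN)^{-1}K(I-tN)^{-1}.$$

Write $h_a(t)=1+t+\dots+t^{a-1}$, with $h_0=0$. Summing all entries gives

$$\sum_k(\mathbf 1^\top R^k\mathbf 1)t^k=\sum_k(\mathbf 1^\top N^k\mathbf 1)t^k+t\sum_{a\in[p],\,\ell\in L}K_{a,d+1-\ell}\,h_a(t)h_\ell(t).\tag{5}$$

The polynomial $h_ah_\ell$ is monic, has integer coefficients, and has degree $a+\ell-2$. Consecutive elements of $L$ differ by at most $p$, so these degrees cover $0,\dots,d-2$. Eliminating leading terms shows that every integer polynomial of degree at most $d-2$ is an integer combination of the $h_ah_\ell$. Thus some integer $K$ satisfies (4).

**Step 3: Symmetries.** Let $F=\{p+1,\dots,d\}\setminus H$, so that $|F|\ge d-2p$. Let $Q$ be the matrix of a permutation that moves only elements of $F$.

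Rows $1,\dots,p$ and row $d$ of $R$ vanish on the columns in $F$. The remaining rows are $e_{p+2}^\top,\dots,e_d^\top$. Permuting the columns in $F$ therefore only permutes the rows: $RQ^\top=PR$ for some permutation matrix $P$. It follows that

$$QWQ^\top=QPW.$$

The left side has unit diagonal, and the right side is a row permutation of $W$. So $QBQ^\top=B_\sigma$ for a labeling $\sigma$, and this matrix is nilpotent.

These $|F|!$ matrices are distinct. Indeed, if two coincide, the quotient of their permutations preserves $R$ and fixes $p+1$. For $p+1\le i<d$, the only nonzero entry in row $i$ of $R$ is in column $i+1$. By induction, the quotient fixes $p+2,\dots,d$ and is the identity. This proves part 1.

**Step 4: Directions and perturbations.** For distinct $i,k\in F$, we have $B_{ik}=0$ if $k=i+1$, and $B_{ik}=-1$ otherwise. Since $d\ge10$, we have $p\ge4$ and $d-p\ge p+1$. So $F$ contains $d-3,d-2,d-1$. Permuting $F$ can thus give any pair in $F$ the two effects $(0,-1)$, $(-1,0)$ or $(-1,-1)$. This proves part 2.

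Part 3 holds because the finitely many maps $B\mapsto B_\sigma$ are defined and continuous near our matrix, and the spectral radius is continuous. ∎

### A.3 Proof of Remark 2

Let $q=p+\lceil d/\log_2d\rceil$, so that $d^{q-p}\ge2^d$. Redefine $N_{i,i+1}$ as $d$ for $i<q$, as $0$ for $i=q$, and as $1$ for $i>q$. Put

$$L_0=\big(\{0,p,2p,\dots\}\cap[0,d-q-1]\big)\cup\{d-q-1\},\qquad L=\big(L_0\cup(L_0+1)\big)\setminus\{0\}.$$

Define $H$ from $L$ as before, and support $K$ on $[q]\times H$. Then (5) holds with $a\in[q]$ and with $h_a(dt)$ in place of $h_a(t)$. For $0\le j<q$ and $\ell\in L_0$,

$$d^jt^{j+\ell}=\big(h_{j+1}(dt)-h_j(dt)\big)\big(h_{\ell+1}(t)-h_\ell(t)\big).$$

To obtain (4), the last sum in (5) must have coefficient $\delta_r=\binom d{r+2}-\mathbf 1^\top N^{r+1}\mathbf 1$ at $t^r$, for $0\le r\le d-2$. We supply it with the multiple $\delta_r/d^j$ of the displayed identity, choosing $j+\ell=r$ as follows.

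- If $r<q$, take $(j,\ell)=(r,0)$. Here $|\delta_r|\le d^{r+2}$.
- If $r\ge q$, take the least $\ell\in L_0$ with $\ell\ge r-q+1$. Here $q-p\le j<q$ and $|\delta_r|\le2^d$.

Each multiplier has absolute value at most $d^2$, and each entry of $K$ receives at most four contributions. So $|B_{ik}|\le4d^2+1$. Step 3 applies with $q$ in place of $p$. It gives $|F|=d-O(d/\log d)$, and hence $|F|!\ge d!\,e^{-O(d)}$. ∎

### A.4 Proof of Proposition 2

For disjoint sets of integers, let $\iota(S,S')=\#\{(a,b)\in S\times S':a>b\}$. If $M$ and $Z$ are matchings with disjoint row sets and disjoint column sets, then

$$\operatorname{sgn}(M\cup Z)=\operatorname{sgn}(M)\operatorname{sgn}(Z)\,(-1)^{\iota(r(M),r(Z))+\iota(c(M),c(Z))}.\tag{6}$$

This is because $(i,j)\in M$ and $(i',j')\in Z$ form an inversion precisely when exactly one of $i>i'$ and $j>j'$ holds.

Let $\mathcal K$ be parity-consistent and $Z\in\mathcal K$. By (6), the family

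$$\mathcal K/Z=\{M:M\cap Z=\emptyset,\ M\cup Z\in\mathcal K\}$$

is parity-consistent. Keeping only the members contained in a given edge set also preserves this property.

**Lemma 1.** Let $\Delta\ge e^{40}$, and let $E\subseteq[n]\times[n]$ have at most $\Delta n$ elements. Let $\mathcal K$ be a parity-consistent family of subsets of $E$. Put

$$y=\Delta^{-5/4},\qquad m=y\Delta n=n\Delta^{-1/4}.$$

Draw $M\in\mathcal K$ with probability proportional to $y^{|M|}$. Then $\mathbb E|M|<7m/8$.

*Proof.* Suppose that $\mathbb E|M|\ge7m/8$. We show that many edges of $M$ can be predicted from $r(M)$ and $c(M)$. This will contradict the entropy of $M$.

**Step 1: The predictor.** Let $w(S,T)=\Pr(r(M)=S,\ c(M)=T)$. Let $f(S,T)$ be the common sign of the members of $\mathcal K$ with these row and column sets, or $1$ if there are none. Write $E_i=\{j:(i,j)\in E\}$ and $S-i=S\setminus\{i\}$.

Let $\alpha=(i,S,T)$ range over triples with $i\in S$ and $|S|=|T|$. For $j\in E_i\cap T$, set

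$$a_\alpha(j)=y\,w(S-i,T-j),\qquad b_\alpha(j)=\Pr\big(r(M)=S,\ c(M)=T,\ (i,j)\in M\big).$$

Deleting $(i,j)$ is injective, stays in $\mathcal K$, and divides the probability by $y$. Hence $b_\alpha(j)\le a_\alpha(j)$, and

$$\mathbb E|M|=\sum_{\alpha,j}b_\alpha(j)\le\sum_{\alpha,j}a_\alpha(j)\le y|E|\le m.\tag{7}$$

Call $j$ *active* for $\alpha$ if $b_\alpha(j)>0$. Whenever an active index exists, fix one with the largest $a_\alpha(j)$ and call it $\hat\jmath(\alpha)$. The set of wrongly predicted edges is

$$M'=\{(i,j)\in M:\ j\ne\hat\jmath(i,r(M),c(M))\}.$$

For $t>0$, let $x_\alpha(t)$ count the active indices with $a_\alpha(j)>t$, and let $z_\alpha(t)$ count the inactive ones with $a_\alpha(j)>t$. By the choice of $\hat\jmath$,

$$\mathbb E|M'|\le\sum_\alpha\ \sum_{j\text{ active},\,j\ne\hat\jmath(\alpha)}a_\alpha(j)=\sum_\alpha\int_0^\infty(x_\alpha(t)-1)_+\,dt.\tag{8}$$

The active values $a_\alpha(j)$ sum to at least $\mathbb E|M|$. So (7) gives

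$$\sum_\alpha\int_0^\infty z_\alpha(t)\,dt\le m-\mathbb E|M|\le m/8.\tag{9}$$

**Step 2: Using parity.** Fix $i$, a set $S\ni i$, and $t>0$. In the exterior algebra of $\mathbb R^n$, let $e_U$ be the wedge product of the $e_j$, $j\in U$, in increasing order. These form an orthonormal basis. Define

$$u=\sum_{|U|=|S|-1}f(S-i,U)\,\mathbb 1\{y\,w(S-i,U)>t\}\,e_U,\qquad v=\sum_{j\in E_i}e_j.$$

For $\alpha=(i,S,T)$, the coefficient of $e_T$ in $u\wedge v$ is

$$\sum_{j\in E_i\cap T}(-1)^{\iota(T-j,\{j\})}f(S-i,T-j)\,\mathbb 1\{a_\alpha(j)>t\}.$$

If $j$ is active, some member of $\mathcal K$ on $(S,T)$ contains $(i,j)$. Applying (6) to this member gives

$$(-1)^{\iota(T-j,\{j\})}f(S-i,T-j)=(-1)^{\iota(S-i,\{i\})}f(S,T),$$

which does not depend on $j$. So all active terms have the same sign, and the coefficient has absolute value at least $(x_\alpha(t)-z_\alpha(t))_+$.

Since $v$ is a vector, $\|u\wedge v\|\le\|u\|\|v\|$. To see this, pass to an orthonormal basis of $\mathbb R^n$ in which $v$ is a multiple of the first vector. Therefore

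$$\sum_T(x_\alpha(t)-z_\alpha(t))_+^2\le|E_i|\cdot\#\{U:y\,w(S-i,U)>t\}.$$

Integrating over $t$ and summing over $S$ and $i$ gives

$$\sum_\alpha\int_0^\infty(x_\alpha(t)-z_\alpha(t))_+^2\,dt\le y\sum_i|E_i|\le m.\tag{10}$$

For $x,z\ge0$ we have $(x-1)_+\le z+(x-z-1)_+\le z+\frac14(x-z)_+^2$. Combining this with (8)–(10) yields

$$\mathbb E|M'|\le m/8+m/4=3m/8.$$

**Step 3: Entropy.** Let $0<x\le\nu$. A random subset of a set with at most $\nu$ elements, with mean size at most $x$, has entropy at most $x\log(e\nu/x)$. This follows from subadditivity, concavity of the binary entropy, and monotonicity of $x\log(e\nu/x)$ on $(0,\nu]$.

The triple $(r(M),c(M),M')$ determines $M$, because every row of $M$ not covered by $M'$ is matched to its predicted column. The first two sets have mean size at most $m\le n$, by (7). So the entropy of $M$ satisfies

$$\mathsf H(M)\le2m\log\frac{en}m+\frac{3m}8\log\frac{8e}{3y}\le\frac{31}{32}\,m\log\Delta+3m.$$

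On the other hand, $\emptyset\in\mathcal K$, so each member $M$ has probability at most $y^{|M|}$. Hence

$$\mathsf H(M)\ge\mathbb E|M|\,\log(1/y)\ge\frac{35}{32}\,m\log\Delta.$$

Together these give $\log\Delta\le24$, a contradiction. ∎

We now apply the container argument of Campos and Samotij (2024), giving the form needed here in full. Fix $n$. Let $\Phi(\Delta)$ be the maximum of $n^{-1}\log|\mathcal K|$ over parity-consistent families supported on at most $\Delta n$ edges.

**Lemma 2.** For $\Delta\ge e^{40}$,
$$\Phi(\Delta)\le\Phi(14\Delta/15)+20\,\Delta^{-1/4}\log\Delta.$$

*Proof.* Take $\mathcal K,E,y,m$ as in Lemma 1, and put $\theta=15/16$. For $Z\in\mathcal K$, define

$$\phi(Z)=\sum_{M\in\mathcal K/Z}y^{|M|},\qquad E_Z=\{\xi\in E\setminus Z:\ Z\cup\{\xi\}\in\mathcal K,\ \phi(Z\cup\{\xi\})\ge\theta\phi(Z)\}.$$

Note that $1\le\phi(Z)\le(1+y)^{|E|}\le e^m$.

Draw $M$ from $\mathcal K/Z$ as in Lemma 1. An edge $\xi\in E_Z$ belongs to $M$ with probability $y\,\phi(Z\cup\{\xi\})/\phi(Z)\ge\theta y$. Lemma 1 then gives $\theta y|E_Z|<7m/8$, so $|E_Z|\le\frac{14}{15}\Delta n$.

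For each $M_0\in\mathcal K$, choose $Z\subseteq M_0$ minimizing $\theta^{-|Z|}\phi(Z)$. Comparison with $\emptyset$ gives $\theta^{-|Z|}\le e^m$, so $|Z|\le16m$. Comparison with $Z\cup\{\xi\}$, for $\xi\in M_0\setminus Z$, gives $M_0\setminus Z\subseteq E_Z$.

Thus, given $Z$, the remainder $M_0\setminus Z$ belongs to a parity-consistent family supported on $E_Z$. It has at most $\exp(n\Phi(14\Delta/15))$ possible values. Since $16y\le1$, the number of possible sets $Z$ is at most

$$\sum_{Z\subseteq E}(16y)^{|Z|-16m}\le\Big(\frac e{16y}\Big)^{16m}\le y^{-16m}=\exp\big(20n\Delta^{-1/4}\log\Delta\big).$$

Multiplying the two bounds proves the lemma. ∎

To finish, note that $E$ contains at most $\prod_i(1+|E_i|)\le(1+|E|/n)^n$ matchings. So $\Phi(e^{40})\le\log(1+e^{40})$.

Apply Lemma 2 at $\Delta_s=e^{40}(15/14)^s$ for $s=1,2,\dots$. We have $\log(15/14)\ge1/15$, and $xe^{-x/4}$ decreases for $x\ge4$. So, for every $s$,

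$$\Phi(\Delta_s)\le\log(1+e^{40})+300\int_{40}^\infty xe^{-x/4}dx=\log(1+e^{40})+52800\,e^{-10}<43.$$

Taking $\Delta_s\ge n$ covers every family in $[n]\times[n]$. ∎

### A.5 Proof of Theorem 2

The next lemma is the classical scaling argument of Fisher and Fuller (1958).

**Lemma 3.** If $B_{S,S}$ is ODE-stable, then $\det(I-B)_{S,S}>0$. Conversely, if all principal minors of $I-B$ are positive, then $B$ is ODE-stable under all interventions, with one common choice of rates.

*Proof.* A real matrix whose eigenvalues have positive real parts has positive determinant. This gives the first claim.

For the second, take $\Lambda=\operatorname{diag}(\eta,\eta^2,\dots,\eta^d)$ with $\eta>0$ small. For $S=\{i_1<\dots<i_s\}$, the characteristic polynomial of $(\Lambda(I-B))_{S,S}$ is

$$\sum_{l=0}^s(-1)^l\,\eta^{i_1+\dots+i_l}\,(\mu_l+O(\eta))\,z^{s-l}.$$

Here $\mu_0=1$, and $\mu_l>0$ is the principal minor of $I-B$ on $\{i_1,\dots,i_l\}$. Put $i_0=0$. At $z=\eta^{i_l+1/2}$, term $l$ has strictly the smallest power of $\eta$. So the polynomial alternates in sign at $s+1$ positive points, and all its roots are positive. One small $\eta$ works for all the finitely many sets $S$. ∎

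**Part 1.** Write $\sigma|_S$ for the matching $\{(i,\sigma(i)):i\in S\}$. Sorting the rows in (3) gives

$$\det(I-B_\sigma)_{S,S}=\operatorname{sgn}(\sigma|_S)\,\frac{\det W_{\sigma(S),S}}{\prod_{i\in S}W_{\sigma(i),i}},\tag{11}$$

where the rows and columns of $W_{\sigma(S),S}$ are in increasing order. For the labelings being counted, Lemma 3 makes (11) positive whenever $|S|\ge d-k$.

Split these labelings into at most $2^d$ classes according to the signs of $W_{\sigma(i),i}$, $i\in[d]$. Let $\sigma$ and $\tau$ be in the same class, with $\sigma(J)=\tau(J)$ and $|J|\le k$. By (11), they have equal signs on $[d]$ and on $[d]\setminus J$. Then (6) gives

$$\operatorname{sgn}(\sigma|_J)=\operatorname{sgn}(\tau|_J).\tag{12}$$

Partition $[d]$ into $q=\lceil d/k\rceil$ nonempty blocks $J_1,\dots,J_q$, each of size at most $k$. Split each class into at most $q^d$ subclasses according to the images of the blocks. Within a subclass, (12) shows that the subsets of the matchings $\sigma|_{J_b}$ form a parity-consistent family on $|J_b|$ rows and $|J_b|$ columns. By Proposition 2, there are at most $e^{43|J_b|}$ possible restrictions to $J_b$. The total number of labelings is therefore at most $2^dq^de^{43d}\le(e^{44}q)^d$.

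**Part 2.** For the first claim, take a block-diagonal matrix with $\lfloor d/3\rfloor$ copies of the matrix $B$ from Section 3.1, padded with zeros. Each copy has two labelings that are stable under all interventions, and these can be chosen independently.

For the second claim, put $x_i=2i-1$, $y_j=2j$ and $W_{ji}=1/(y_j-x_i)$. This Cauchy matrix is invertible, has unit diagonal, and has no zero entries. Cauchy's determinant formula gives

$$\det(I-B_\sigma)_{S,S}=\prod_{i,k\in S,\ i<k}\frac{(x_i-x_k)(y_{\sigma(i)}-y_{\sigma(k)})}{(x_i-y_{\sigma(k)})(y_{\sigma(i)}-x_k)}.$$

Each factor is itself a principal minor of size two. It is positive exactly when the arcs $\{x_i,y_{\sigma(i)}\}$ and $\{x_k,y_{\sigma(k)}\}$ do not cross. By Lemma 3, the labelings that are ODE-stable under all interventions are therefore those with no crossing arcs.

Every noncrossing perfect matching of $[2d]$ joins odd points to even points, so it defines such a labeling. The number of these matchings is the Catalan number $\frac1{d+1}\binom{2d}d$. ∎

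### A.6 Proof of Theorem 3

Step I is correct by the proof of Proposition 1. Positivity of all principal minors passes to principal submatrices. So $\mathcal L_d$ consists of exactly the labelings for which all principal minors of $I-B_\sigma$ are positive. By Lemma 3, these are the required labelings.

Formula (11) also holds for $\sigma\in\mathcal L_\ell$ and $S\subseteq[\ell]$. Once the signs of $W_{\sigma(i),i}$, $i\le\ell$, are fixed, the restrictions of these maps form a parity-consistent family in $[d]\times[d]$. Proposition 2 gives $|\mathcal L_\ell|\le2^de^{43d}$.

Each map has at most $d$ extensions, and testing an extension takes at most $2^d$ determinants. The total cost is thus $2^{O(d)}$.

Finally, every matrix that is stable under all interventions is in the output. To extract these matrices, test each principal submatrix with the classical Schur–Cohn criterion. It decides whether all roots of the characteristic polynomial lie in the open unit disk, using polynomially many arithmetic operations and comparisons. The total cost remains $2^{O(d)}$. ∎
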